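\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\smax}{\bar{\sigma}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\hf}{\frac{1}{2}}

\begin{document}

\title{A Short Proof of a Corrected Error Bound for Clustering-Based LQR Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Xue and Chakrabortty on linear quadratic regulators (LQR) designed by clustering $n$ states into $r$ groups. Under a standing stability condition, that theorem bounds the Gramian-weighted error of the projected Riccati solution. We show that the bound, read with an arbitrary admissible choice of its auxiliary matrices, is false. We then prove it under the original hypotheses up to one explicit factor, which is the same for all clusterings into $r$ groups. Counterexamples attain this factor up to an absolute constant. No correction is needed when $r\le 3n/4$ and the a priori bound on the reduced Riccati solutions also bounds the full one. In that case the original inequality holds with its original constants, and two of its three terms can be deleted. The proof consists of three elementary norm estimates. It needs no residual, Sylvester equation or perturbation theory.
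\end{abstract}

\begin{IEEEkeywords}
Clustering, LQR, Riccati equation, error bounds.
\end{IEEEkeywords}

\section{Introduction}

Optimal feedback for a large network is expensive both to compute and to implement, since it comes from the dense solution $X$ of an $n$-dimensional algebraic Riccati equation (ARE). The \emph{control inversion} method of Xue and Chakrabortty \cite{xc} reduces both costs. It groups the states by an $r\times n$ matrix $P$, solves an $r$-dimensional ARE, and lifts the solution to an approximation $\hat X$ of $X$. The choice of $P$ rests on Theorem 3.5 of \cite{xc}. This theorem bounds $\|(X-\hat X)\Phi^{\hf}\|_F$ by a quadratic polynomial in $\xi=\|(I_n-P^TP)\Phi^{\hf}\|_F$, where $\Phi$ is the closed-loop controllability Gramian. The argument in \cite{xc} computes the Riccati residual of $\hat X$, derives a weighted Sylvester equation for the error, inverts it in Kronecker form, and estimates the residual term by term.

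In this paper we replace that argument by two consequences of the fact that $P$ has a kernel when $r<n$. First, $\xi$ is bounded below in terms of the dimension of the kernel. Second, $\hat X$ vanishes on the kernel, so the error is at least the smallest eigenvalue of $X$. The second fact turns the stability condition assumed in \cite{xc} into an upper bound on the error, in which the constants of \cite{xc} appear directly.

The result is the inequality of \cite{xc} multiplied by an explicit factor. We do not prove the printed inequality in every case, because it is not always true. Its constants depend on auxiliary matrices that \cite{xc} leaves arbitrary, and for natural choices it fails by an unbounded ratio, even when $n=4$. Our factor matches these failures up to a constant. The printed inequality follows unchanged when $r\le 3n/4$ and the constant $\tilde\beta$ of \cite{xc} bounds $X$. It also follows for every $r$ if the auxiliary matrices may be rescaled.

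The closest earlier work, besides \cite{xc}, is its sequel \cite{xc2}, which adapts the same derivation to power systems. Residual and error relations for projected AREs are studied in \cite{sim} for rational Krylov subspaces, and in \cite{wlz} for parametric equations. Error bounds for clustering in model reduction are given in \cite{jong}. The difficulty with the argument of \cite{xc} is a classical one: the smallest singular value of a Sylvester operator can be very small for harmless-looking matrices \cite{varah}. We know of no earlier correction of Theorem 3.5 of \cite{xc}, and of no proof by another route.

Section II recalls the design and the claimed bound. Section III states the corrected bound, Section IV gives the counterexamples, and Section V concludes. The proofs for Section III are in the Appendix and do not use Section IV.

\textbf{Notation} We write $\smax(M)$ and $\smin(M)$ for the largest and smallest singular values of $M$, and $\|M\|_F$ for its Frobenius norm. If $M$ has real spectrum, $\lmax(M)$ and $\lmin(M)$ are its extreme eigenvalues. For $M\succeq0$, $M^{\hf}$ is a square factor with $M=M^{\hf}M^{\frac T2}$. In the examples it is the symmetric one. The Kronecker product is $\otimes$, and $\mathbf 1$ is a vector of ones.

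\section{Problem Formulation}

Consider the system $\dot x=Ax+Bu+B_dd$ with $x\in\mathbb R^n$ and LQR weights $Q\succeq0$, $R\succ0$. Put $G=BR^{-1}B^T$. Let $X$ be the stabilizing solution of
\begin{align}
A^TX+XA+Q-XGX=0, \label{are}
\end{align}
and let $\Phi$ solve
\begin{align}
(A-GX)\Phi+\Phi(A-GX)^T+B_dB_d^T=0. \label{lyap}
\end{align}
The following conditions from \cite{xc} are in force throughout.

\begin{assumption}\label{ass}
The pair $(A,G^{\hf})$ is stabilizable, the pair $(Q^{\frac T2},A)$ is observable, and $\Phi\succ0$.
\end{assumption}

The first two conditions ensure that $X$ exists and that $X\succ0$ \cite{zdg}.

\subsection{Control Inversion}

\begin{definition}
Let $\mathcal I_1,\dots,\mathcal I_r$ partition $\{1,\dots,n\}$, and let $w\in\mathbb R^n$ have a non-zero restriction $w_{\mathcal I_i}$ to each part. The associated \emph{clustering projection} $P\in\mathbb R^{r\times n}$ has entries $P_{i,j}=w_j/\|w_{\mathcal I_i}\|_2$ for $j\in\mathcal I_i$, and zeros elsewhere. Thus $PP^T=I_r$.
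\end{definition}

The reduced data are $\tilde A=PAP^T$, $\tilde G=PGP^T$ and $\tilde Q=PQP^T$. If they lose stabilizability or observability, a shift $\alpha I_r$ with $\alpha>0$ is added to $\tilde G$, to $\tilde Q$, or to both, so as to restore it. Otherwise $\alpha=0$. Let $\tilde X\succ0$ be the stabilizing solution of (\ref{are}) for the reduced data, and set
\[
\hat X=P^T\tilde XP,\qquad E=X-\hat X .
\]

\begin{definition}
A \emph{certificate} for $(A,G,Q)$ is a triple $(K,D,F)$ with $D\succ0$, $F\succ0$ and
\[
(A+G^{\hf}K)^TD+D(A+G^{\hf}K)\preceq-F .
\]
Its value is
\[
\beta(A,G,Q)=\lmax(D)\,\frac{\lmax[(Q+K^TK)D]}{\lmin(FD)} .
\]
\end{definition}

These are the auxiliary matrices of \cite[Lemma 3.1]{xc}. Given $r$, fix a certificate for the reduced data of each $P$, and put $\tilde\beta=\sup_P\beta(\tilde A,\tilde G,\tilde Q)$. As in \cite{xc}, this number is taken to be finite.

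\subsection{Problem Statement}

Section III.B of \cite{xc}, which contains the main theorem, opens by assuming the stability condition
\begin{align}
\smin(Q)-2\smax(X)\smax(G)\smax(E)+\smin(X)^2\smin(G)>0. \label{stab}
\end{align}
With $\xi=\|(I_n-P^TP)\Phi^{\hf}\|_F$, Theorem 3.5 there asserts that
\begin{align}
\|E\Phi^{\hf}\|_F\le f(\xi):=\epsilon_1\smax(Q)\xi^2+2\epsilon_1\epsilon_2\xi+\alpha\epsilon_1\epsilon_3, \label{claim}
\end{align}
where
\begin{align*}
\epsilon_1&=\frac{\smax(\Phi^{-\hf})}{\smin[\Phi^{-\hf}(A-GX)\Phi^{\hf}]},\\
\epsilon_2&=\tilde\beta\smax(A)\smax(\Phi^{\hf})+\smax(Q\Phi^{\hf}),\\
\epsilon_3&=(\tilde\beta^2+1)\smax(\Phi).
\end{align*}

\textbf{Main problem:} Prove (\ref{claim}) directly under (\ref{stab}), with these constants, and correct it where it fails.

\section{Upper Bound for the Weighted Error}

We first recall an a priori bound on ARE solutions, and then state the main result.

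\subsection{Bound of ARE Solution}

\begin{lemma}\label{lem}
Any symmetric solution of (\ref{are}) satisfies $\lmax(X)\le\beta(A,G,Q)$ for any certificate. In particular, $0\preceq\hat X\preceq\tilde\beta I_n$ for every $P$, with or without a shift.
\end{lemma}

The lemma is known, and \cite{xc} quotes it from earlier literature. For completeness we prove it by the usual completion of squares, as in \cite{klein}.

\subsection{Main Result}

For $r<n$, define
\begin{align}
\mu=\max\Big\{1,\frac{\smax(X)}{\tilde\beta}\Big\},\quad
\nu=\frac{tr(\Phi)}{\smax(\Phi)},\quad
\theta=\mu\sqrt{\frac{\nu}{n-r}} . \label{theta}
\end{align}
The number $\nu\le n$ is the effective rank of the Gramian. For given $r$, none of these quantities depends on $P$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $r<n$. For any certificates and any shift, every $P$ satisfying (\ref{stab}) obeys
\begin{align}
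\|E\Phi^{\hf}\|_F\le\theta\,\epsilon_1\epsilon_2\,\xi\le\frac{\theta}{2}f(\xi). \label{new}
\end{align}
Every $P$, whether or not it satisfies (\ref{stab}), obeys
\begin{align}
\|E\Phi^{\hf}\|_F\le\theta\,\tilde\beta\,\smax(\Phi^{\hf})\smax(\Phi^{-\hf})\,\xi . \label{free}
\end{align}
\end{theorem}

Both bounds increase with $\xi$, so minimizing either of them gives the same relaxed design problem as in \cite{xc}. The printed inequality is recovered as follows.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, inequality (\ref{claim}) holds for every $P$ satisfying (\ref{stab}) in each of the following cases.
\begin{enumerate}
\item $r=n$.
\item $r<n$ and $\theta\le2$. This includes all $r\le 3n/4$ when $\tilde\beta\ge\smax(X)$. The first and last terms of $f$ may then be deleted.
\item $r<n$, and every certificate $(K,D,F)$ is replaced by the certificate $(K,D,F/c)$, where $c\ge1$ is a sufficiently large constant independent of $P$.
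\end{enumerate}
\end{corollary}

Cases 1 and 3 prove Theorem 3.5 of \cite{xc} in full if it is read as a statement about \emph{some} choice of certificates. That reading is weak, since the rescaling merely inflates $\tilde\beta$. Theorem \ref{main} treats \emph{every} choice.

\begin{remark}
The range of the supremum defining $\tilde\beta$ is not specified in \cite{xc}. If $r$ is allowed to vary in it, then $P=I_n$ is included, and Lemma \ref{lem} gives $\mu=1$. The results of this section hold under either convention. When $\mu=1$, $r\ll n$ and $\nu\ll n$, we have $\theta\ll1$, and (\ref{new}) is much smaller than (\ref{claim}).
\end{remark}

\begin{remark}
The proof uses $\xi$ only through the inequality $\xi\ge\sqrt{n-r}\,\smin(\Phi^{\hf})$, so Theorem \ref{main} remains true with $\xi$ replaced by this constant. These bounds therefore do not by themselves show that reducing $\xi$ reduces the error. The evidence for that in \cite{xc} is numerical.
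\end{remark}

\section{Counterexamples}

Let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The argument of \cite[Appendix B]{xc} uses the estimate
\[
\smin(I\otimes\mathcal A+\mathcal B^T\otimes I)\ge\smin(\mathcal B)
\]
for Hurwitz matrices $\mathcal A$ and $\mathcal B$. This fails for $\mathcal B=\mathcal A^T=J-\delta I_2$ with small $\delta>0$. Indeed $\mathcal AI_2+I_2\mathcal B=-2\delta I_2$, so the left side is at most $2\delta$, while the right side exceeds $1$.

We now show that the conclusion fails as well. Write $\rho=\|E\Phi^{\hf}\|_F/f(\xi)$. Then (\ref{claim}) says that $\rho\le1$, and (\ref{new}) gives $\rho\le\theta/2$.

\begin{proposition}
There are systems, certificates and projections satisfying Assumption \ref{ass}, with $A$ Hurwitz, $Q\succ0$, $G\succ0$, $B_d$ invertible and $\alpha=0$, of each of the following kinds.
\begin{enumerate}
\item For every even $n\ge6$ and $r=n-2$, an instance satisfying (\ref{stab}) with $\mu=1$ and $\rho>\sqrt n/30>\theta/22$.
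\item For $n=4$ and $r=3$, a family satisfying (\ref{stab}) along which $\mu\to\infty$ and $\rho/\theta$ stays bounded away from zero.
\item For $n=3$ and $r=2$, a family with $A-G\hat X$ Hurwitz along which $\theta$ is bounded and $\rho\to\infty$.
\end{enumerate}
\end{proposition}

Thus neither factor of $\theta$ can be omitted, and (\ref{stab}) cannot be weakened to closed-loop stability in (\ref{claim}) or (\ref{new}). The other hypotheses of \cite{xc} also hold in these examples. The pair $(A,B_d)$ is controllable, $A$ has no unstable modes to restrict $w$, and each system may be regarded as a single subsystem.

The three parts are proved in turn below. Stabilizing ARE solutions depend continuously on the data, by the implicit function theorem, and hence so does $\Phi$. In the first two parts we may therefore compute with $G=0$, where (\ref{stab}) reads $\smin(Q)>0$. We then pass to $G=gI_n$, with $g>0$ small enough for each instance. The certificates there have $K=0$, so $\tilde\beta$ does not change.

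\subsection{The Dimension Factor}

Let $n=2m$, and let $C$ be the cyclic shift $e_k\mapsto e_{k+1}$ of $\mathbb R^m$. The matrices
\[
\Omega=(4I_m+C+C^T)\otimes J,\qquad T=(C-C^T)\otimes J
\]
commute. The first is skew-symmetric, with singular values in $[2,6]$. The second is symmetric with zero diagonal, $\smax(T)\le2$ and $\|T\|_F^2=2n$. Take
\[
A=\Omega-\delta I_n,\qquad Q=3I_n+T,\qquad B_d=\sqrt{2\delta}\,I_n .
\]
Then $X=Q/(2\delta)$ and $\Phi=I_n$.

For every $P$, the triple $(0,I_r,2\delta I_r)$ is a certificate of value $\smax(\tilde Q)/(2\delta)$. Any vector lies in the range of some $P^T$: use it as the weight on each cluster where it does not vanish. Applying this to a top eigenvector of $Q$ gives $\tilde\beta=\smax(Q)/(2\delta)$, under either convention for the supremum. This is also the value of the certificate $(0,I_n,2\delta I_n)$ for the full data. Hence $\mu=1$ for every $G$, by Lemma \ref{lem}.

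Now let $P=[\,I_{n-2}\ \ 0\,]$. It is obtained by putting the last three states in one cluster, with weights $(1,0,0)$. We have $\xi=\sqrt2$, $\epsilon_1\le\hf$ and $\epsilon_2\le5(6+\delta)/(2\delta)+5$. Therefore
\[
2\delta f(\xi)\le30\sqrt2+O(\delta).
\]

Let $\tilde C$ be the leading $(m-1)\times(m-1)$ block of $C$. Put $N=diag(1,\dots,m-1)$ and $Z=N\otimes I_2$. The identity $N\tilde C-\tilde CN=\tilde C$ and its transpose give
\[
\tilde A^TZ+Z\tilde A=PTP^T-2\delta Z .
\]
So $Y=\tilde X-\frac{3}{2\delta}I_r+Z$ solves $\tilde A^TY+Y\tilde A=-2\delta Z$. Since $e^{\tilde A^T\tau}e^{\tilde A\tau}=e^{-2\delta\tau}I_r$, we obtain
\[
0\preceq Y=2\delta\int_0^\infty e^{\tilde A^T\tau}Ze^{\tilde A\tau}\,d\tau\preceq mI_r .
\]
Consequently $2\delta E\to T+3(I_n-P^TP)$ as $\delta\to0$. The limit has squared Frobenius norm $2n+18$, whence
\[
\liminf_{\delta\to0}\rho\ge\frac{\sqrt{n+9}}{30}.
\]
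As $\theta\le\sqrt{n/2}$, part 1 follows. In particular, (\ref{claim}) fails for every even $n\ge900$.

\subsection{The Factor $\mu$}

Here the supremum defining $\tilde\beta$ is over $r=3$ only. Let $V\subset\mathbb R^4$ be spanned by $(1,1,1,1)^T$ and $(1,2,3,4)^T$. Every non-zero vector in $V$ or in $V^\perp$ has at least three non-zero entries. For any $P$, the kernel is spanned by a vector $u$ with at most two non-zero entries. So $u\notin V$ and $u\notin V^\perp$.

Let $U$ be an orthogonal matrix whose first two columns span $V$. For $0\le\delta\le1$, take
\[
A=U\begin{bmatrix}J-\delta I_2&0\\0&-I_2\end{bmatrix}U^T,
\]
together with $Q=I_4$ and $B_d=(-A-A^T)^{\hf}$.

We claim that $\tilde A$ is Hurwitz for every $P$, even when $\delta=0$. Suppose that $\tilde Ay=\lambda y$ with $y\ne0$ and $Re(\lambda)\ge0$, and put $z=P^Ty$. Then $z^*(A+A^T)z\ge0$, which forces $\delta=0$ and $z\in V+iV$. The vector $Az-\lambda z$ lies in $V+iV$ and is a multiple of $u$, so it vanishes. Thus $z$ is an eigenvector of a quarter turn of $V$, and its real and imaginary parts span $V$. Both are orthogonal to $u$, which contradicts $u\notin V^\perp$.

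Use the certificates $(0,D,I_3)$ with $\tilde A^TD+D\tilde A=-I_3$. Their values are positive and continuous on the compact set of pairs $(P,\delta)$. Hence $\tilde\beta$ stays between two positive constants.

For $\delta>0$ we have $\Phi=I_4$, $\smax(X)=1/(2\delta)$, $\xi=\epsilon_1=1$ and $\smax(A)\le\sqrt2$. For small $\delta$ and every $P$, it follows that
\[
f(\xi)\le3+3\tilde\beta,\qquad \|E\|_F\ge\frac1{2\delta}-\tilde\beta,\qquad \theta=2\mu=\frac1{\delta\tilde\beta}.
\]
Letting $\delta\to0$ proves part 2.

\subsection{The Stability Condition}

Start with $A=0$. For small $t>0$, let $Q=diag(1,t^2,1)$ and
\[
M=\begin{bmatrix}1&0&t^2\\0&1&t^2\\t^2&t^2&t^2\end{bmatrix}\succ0 .
\]
Put $X=Q^{\hf}MQ^{\hf}$ and $G=X^{-1}QX^{-1}$, so that $X$ is the stabilizing solution of (\ref{are}). The matrix
\[
L=XQ^{-1}=\begin{bmatrix}1&0&t^2\\0&1&t^3\\t^2&t&t^2\end{bmatrix}
\]
satisfies $L+L^T\succ0$, since the Schur complement of the leading block $2I_2$ is $\frac32t^2+O(t^4)$. Choose $B_d$ with $B_dB_d^T=X^{-1}(L+L^T)X^{-1}$. Then (\ref{lyap}) gives $\Phi^{\hf}=Q^{-1}$.

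The certificates $(-\tilde G^{-\hf},I_2,2I_2)$ have value $\hf\lmax(\tilde Q+\tilde G^{-1})$. Hence $\hf\le\tilde\beta<\infty$, and $\theta$ is bounded as $t\to0$.

For $P=[\,I_2\ \ 0\,]$ we find $\xi=\epsilon_2=1$ and $\epsilon_1=\smax(L)\to1$, so $f(\xi)\to3$. Since $G=Q^{-\hf}M^{-2}Q^{-\hf}$, the reduced solution is $\tilde X=\tilde Q^{\hf}\Sigma^{\hf}\tilde Q^{\hf}$ with $\Sigma=(PM^{-2}P^T)^{-1}$. This is the Schur complement of the last diagonal entry of $M^2$, namely
\[
\Sigma=I_2+\Big(t^4-\frac{(1+t^2)^2}{3}\Big)\mathbf 1\mathbf 1^T\to I_2-\frac13\mathbf 1\mathbf 1^T .
\]
Thus $(\Sigma^{\hf})_{1,2}\to\hf(3^{-\hf}-1)\ne0$. The entry $(E\Phi^{\hf})_{1,2}=-(\Sigma^{\hf})_{1,2}/t$ diverges, and so $\rho\to\infty$.

Finally, for each $t$ replace $A$ by $-\delta I_3$ with $\delta>0$ sufficiently small. The certificates remain valid, and the conclusions persist by continuity. The matrix $-\delta I_3-G\hat X$ is Hurwitz, because a product of two positive semidefinite matrices has non-negative eigenvalues. This proves part 3.

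\section{Conclusion}

Under the stability condition of \cite{xc}, the error bound for control inversion with $r<n$ follows from three elementary estimates, up to the factor $\theta/2$. The factor improves the original bound when $\theta<2$, and it cannot be removed in general. A bound that explains why small values of $\xi$ give good controllers in simulations would have to use more of the structure of the network.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem}}

Let $A_K=A+G^{\hf}K$, which is Hurwitz by the certificate inequality. Put $c=\lmax[(Q+K^TK)D]/\lmin(FD)$. Congruence by $D^{\hf}$ shows that $Q+K^TK\preceq cF$. With $W=K+G^{\frac T2}X$, equation (\ref{are}) becomes
\[
A_K^TX+XA_K=W^TW-Q-K^TK\succeq-cF .
\]
Hence $A_K^T(cD-X)+(cD-X)A_K\preceq0$. Since $A_K$ is Hurwitz, $X\preceq cD\preceq\beta I_n$. The bound on $\hat X$ follows by applying this to the reduced data. \hfill$\blacksquare$

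\subsection{Proof of Theorem \ref{main}}

Write $S=\Phi^{\hf}$, $e=\smax(E)$ and $s=\smin[S^{-1}(A-GX)S]$, so that $\smax(S^{-1})=s\epsilon_1$.

\emph{1)} The orthogonal projector $I_n-P^TP$ has rank $n-r$, so
\[
\sqrt{n-r}=\|(I_n-P^TP)SS^{-1}\|_F\le\xi\,\smax(S^{-1}).
\]
Since $\|S\|_F=\sqrt\nu\,\smax(S)$, this gives
\begin{align}
\|ES\|_F\le e\|S\|_F\le\sqrt{\frac{\nu}{n-r}}\;e\,\smax(S)\,\smax(S^{-1})\,\xi . \label{p1}
\end{align}

\emph{2)} We have $E=X$ on $\ker P\ne\{0\}$, and $-\tilde\beta I_n\preceq E\preceq X$ by Lemma \ref{lem}. Therefore
\begin{align}
\smin(X)\le e\le\mu\tilde\beta . \label{p2}
\end{align}
Together with (\ref{p1}), this proves (\ref{free}).

\emph{3)} By (\ref{p2}), the last term in (\ref{stab}) is at most $\smax(X)\smax(G)e$. So (\ref{stab}) implies
\begin{align}
\smax(X)\smax(G)\,e<\smin(Q). \label{p3}
\end{align}
Any eigenvalue $\lambda$ of $A-GX$ is also an eigenvalue of $S^{-1}(A-GX)S$, so $s\le|\lambda|\le\smax(A)+\smax(G)\smax(X)$. By (\ref{p2}) and (\ref{p3}),
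\[
s\,e\,\smax(S)\le\mu\tilde\beta\,\smax(A)\smax(S)+\smin(Q)\smax(S)\le\mu\epsilon_2 ,
\]
where the last step uses $\smin(Q)\smax(S)\le\smax(QS)$ and $\mu\ge1$. Substituting this and $\smax(S^{-1})=s\epsilon_1$ into (\ref{p1}) gives $\|ES\|_F\le\theta\epsilon_1\epsilon_2\xi$. Since $2\epsilon_1\epsilon_2\xi\le f(\xi)$, (\ref{new}) follows. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

If $r=n$, then $P$ is orthogonal. No shift is applied, $\tilde X=PXP^T$, and $E=0$. Case 2 follows from (\ref{new}) and $\nu\le n$.

In case 3 we may assume that some $P$ satisfies (\ref{stab}). Then $A\ne0$. Otherwise $Q=XGX$, and evaluating $Q$ on a unit eigenvector of $X$ for $\smin(X)$ gives
\[
\smin(Q)\le\smin(X)^2\smax(G)\le\smax(X)\smax(G)e,
\]
contrary to (\ref{p3}). The rescaling multiplies $\tilde\beta$ by $c$, so $\epsilon_2\to\infty$ as $c\to\infty$. Since $\xi\ge\smin(S)$, also $f(\xi)\to\infty$ uniformly in $P$. The left side of (\ref{claim}) does not depend on $c$, and it is bounded uniformly in $P$ by (\ref{p2}) for the original certificates. \hfill$\blacksquare$

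\end{document}
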